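\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Four-Experiment Criterion for the Accuracy of Impulse Response/Equilibrium Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An impulse response/equilibrium model (IREM) adds a convolution to a nonlinear function of integrator states. We ask which systems this structure can approximate when its impulse response and equilibrium function are unrestricted. Consider a time-invariant system started at rest, with box-constrained inputs of arbitrary length and an output that is bounded on each finite horizon. Fix any continuous map, zero at the origin, from the input to the integrators. We prove that if every four experiments can be fitted within $\eta$ by some IREM, then one IREM fits all experiments within $26\eta$. For a charge-counting integrator with symmetric current and capacity limits, the same holds with another absolute constant, and three experiments characterize the scheduled IREM instead. If only charging is allowed, $K\geq4$ experiments lose a factor of order $1+\log_K(N/Q)$ in the worst case, where $N$ is the horizon and $Q\leq N$ is the shortest time for a full charge.
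\end{abstract}

\section{Introduction}

The subject of this paper is the error incurred by choosing a model structure. A predictive controller usually replaces a detailed simulator by a simpler model. If the predictions are poor, the model may have been fitted badly, or the structure may contain no good model at all. It is useful to be able to recognize the second situation from input/output behavior, before any fitting is done.

We study this question for the impulse response/equilibrium model (IREM) considered by Vincent and Wakin \cite{VW},
\begin{equation}\label{eq:irem}
\begin{aligned}
y_k&=\sum_{\ell=-\infty}^{k}g_{k-\ell}u_\ell+\phi(x_k),\\
x_k&=x_{k-1}+f(u_k).
\end{aligned}
\end{equation}
Here $u_k\in\R^m$ is the input, $x_k\in\R^s$ is the equilibrium state, $g$ is the impulse response, and $\phi$ is the equilibrium function. The structure is proposed in \cite{VW} for mildly nonlinear systems, and prediction bounds are proved there for data generated by \eqref{eq:irem} itself. Our aim is to say what ``mildly nonlinear'' has to mean for an accurate IREM to exist.

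For an example, take a battery, with current $u_k$, state of charge $x_k$, and voltage $y_k$. Modify a current profile without changing the total charge, and note the change in the final voltage. Then make the same modification to a second profile. Every IREM predicts equal changes, since $\phi$ cancels in each comparison. These four experiments therefore give a lower bound on the error of all IREMs at once. A converse is less plausible. The model has an unknown function and infinitely many unknown coefficients, and small discrepancies could accumulate over a long input.

We show that they do not. For box-constrained inputs of arbitrary length and any continuous $f$, the largest such discrepancy determines the error of the best IREM to within a factor of $26$. The factor does not depend on $f$, $m$, $s$, or the memory of the system. We then add the capacity limit of a battery. With symmetric current limits, four experiments still characterize \eqref{eq:irem} up to a constant. Three experiments characterize the model in which $g$ is scheduled on the state of charge, which \cite{VW} mentions but does not analyze. With charging only, no fixed number of experiments gives a constant factor, and we find the exact order of the loss.

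The distance from a nonlinear system to a class of linear models has been studied as a measure of nonlinearity \cite{MP,SA}, and rejecting a model set from data is the subject of model validation \cite{Poolla}. An exact experimental criterion for a different structure, the Urysohn model, is given in \cite{PP}. The closest work is the theorem of Kalton and Roberts on nearly additive set functions \cite{KR} and its refinements \cite{BK,BPR,FFT}. It covers the case with no equilibrium state, and we take from it the idea of using sparse expanding graphs. Our logarithmic example is a version of Ribe's entropy function \cite{Ribe}; logarithmic growth on a simplex is known \cite{BK}. The main new step is an argument that removes an arbitrary equilibrium term by storing input segments in the remote past.

\section{Notation}

For a vector $a$, the positive part $a^+$, the negative part $a^-$, and $|a|=a^++a^-$ are taken entrywise. A \emph{box} is a product of compact intervals.

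A \emph{record} is a sequence $U=(u_0,u_{-1},\ldots)$ in $\R^m$ with finitely many nonzero entries. It has length at most $N$ if $u_k=0$ for $k\leq-N$. We always take $f(0)=0$, and write
\[
\ip{g}{U}=\sum_{j\geq0}g_ju_{-j},\qquad x(U)=\sum_{k\leq0}f(u_k).
\]
A causal time-invariant system started from a fixed rest state is described by its output $F(U)$ at time $0$. An \emph{experiment} is one evaluation of $F$. We take $F$ to be scalar; several outputs can be treated one at a time. Records are drawn from an input class $\cS$. \emph{Throughout, $F$ is assumed bounded on the records in $\cS$ of length at most $N$, for each $N$.}

The error of the best IREM with the given $f$ is
\[
\epsilon=\epsilon(\cS)=\inf_{g,\phi}\ \sup_{U\in\cS}|F(U)-\ip{g}{U}-\phi(x(U))|,
\]
where $g$ is any sequence and $\phi$ is any function. The initial equilibrium state is absorbed in $\phi$. Let $\epsilon_K$ be the supremum of $\epsilon(\mathcal{T})$ over subsets $\mathcal{T}\subseteq\cS$ of at most $K$ records. This is the best lower bound on $\epsilon$ that $K$ experiments can provide.

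\begin{definition}
An \emph{exchange} is an ordered pair $(U,U')$ of records in $\cS$ with $x(U)=x(U')$. Its \emph{increment} is $V=U'-U$, and its \emph{effect} is $D=F(U')-F(U)$. The \emph{defect} $\delta$ is the supremum of $|D_1-D_2|$ over two exchanges with the same increment. A finite family of exchanges, with repetitions allowed, is \emph{balanced} if its increments sum to zero.
\end{definition}

For an IREM the effect is $\ip{g}{V}$, so
\begin{equation}\label{eq:easy}
\delta/4\leq\epsilon_4\leq\epsilon .
\end{equation}

\section{Linear Case}

We begin with $f=0$. Every pair of records is then an exchange, and the model is affine. The defect of a function $H$ is at most $\Delta$ when
\begin{equation}\label{eq:par}
\begin{gathered}
|H(a)+H(b)-H(a')-H(b')|\leq\Delta\\
\text{whenever } a+b=a'+b'.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:linear}
A bounded function on a box in $\R^d$ that satisfies \eqref{eq:par} is uniformly within $\frac{11}{2}\Delta$ of an affine function.
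\end{theorem}

The existence of a constant independent of $d$ follows from \cite{KR}, so our contribution here is the value and a short proof. If all second differences $H(a)+H(b)-2H(\frac{a+b}{2})$ are bounded by $\tau$, then \eqref{eq:par} holds with $\Delta=2\tau$ and the error is at most $11\tau$. The corresponding bounds in \cite{BK} and \cite{BPR} are $802\tau$ and $73\tau$. Our proof uses interior points of the box, so it does not apply to the set functions treated in \cite{FFT}.

\section{Nonlinear Case}

Theorem~\ref{thm:linear} cannot be applied to each level set of $x$. For $f(u)=(u,u^2)$ these sets contain no line segment. For $f(u)=u\geq0$ they can be simplices, on which the theorem fails. In addition, one impulse response must serve all level sets. Our main result is that these difficulties raise the constant only from $11/2$ to $13/2$.

\begin{theorem}\label{thm:main}
Let $\cU\subset\R^m$ be a box that contains $0$ and has nonempty interior. Let $\cS$ consist of all records, of any length, with entries in $\cU$. Then
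\begin{equation}\label{eq:main}
\frac{\delta}{4}\leq\epsilon\leq\frac{13}{2}\,\delta\leq26\,\epsilon_4
\end{equation}
in each of the following settings.
\begin{itemize}
\item $f:\cU\to\R^s$ is any continuous map with $f(0)=0$.
\item $x(U)$ is replaced by the multiset of nonzero entries of $U$, so that the exchanges are the reorderings.
\end{itemize}
\end{theorem}

The infimum defining $\epsilon$ is attained when finite (Lemma~\ref{lem:dual}). In particular, the system is exactly of the form \eqref{eq:irem} if and only if $\delta=0$.

The second setting applies before any integrators have been chosen. Every equilibrium term is independent of the order of the inputs, so the reordering defect bounds the error of every IREM from below, whatever its $f$. Conversely, on records of length at most $N$, every order-independent function is an equilibrium term. One lets $f$ list the monomials of degrees $1$ to $N$, whose sums determine the multiset. This power sum encoding is familiar from \cite{Zaheer}.

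Theorem~\ref{thm:main} supplies the modeling error that is absent from the bounds of \cite{VW}. Suppose that the best IREM satisfies one of those bounds with gain $G$, for a past window of length $p$ and a future window of length $p_f$. By the triangle inequality, the past and future outputs $Y_{\rm p},Y_{\rm f}$ of the actual system satisfy
\[
\|\widehat Y_{\rm f}-Y_{\rm f}\|_2\leq G\|\widehat Y_{\rm p}-Y_{\rm p}\|_2+\tfrac{13}{2}\delta\,(G\sqrt p+\sqrt{p_f}).
\]
The hypotheses of \cite{VW} must be checked separately, since we do not assert that $g$ is finite dimensional or that $\phi$ is smooth.

The theorem also does not say that the measured pulse response is a good choice of $g$. Let $|u_k|\leq1$, $f(u)=u$, and $F(U)=\max_{0\leq j<N}|u_{-2j}|$. This system is within $1/2$ of a constant, but its rest value and pulse response give an IREM with error $N-1$ on a long unit step. For set functions, finding a nearly optimal linear model is known to require superpolynomially many queries \cite{CDDK}.

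A battery cannot accept all the records in Theorem~\ref{thm:main}, because its capacity is finite. For the remaining results, let $m=s=1$, $f(u)=u$, and $x_k(U)=\sum_{\ell\leq k}u_\ell$.

\begin{definition}
A \emph{scheduled IREM} has output $\ip{g(x)}{U}+\phi(x)$, where $x=x(U)$ and the sequence $g(x)$ depends arbitrarily on $x$. Its best uniform error on $\cS$ is $\epsilon^{\rm s}$. For convex $\cS$, let $\tau$ be the supremum of $|F(U)+F(U')-2F(\frac{U+U'}{2})|$ over all exchanges.
\end{definition}

\begin{theorem}\label{thm:battery}
Let $Q\geq1$, and let $\cS$ consist of all records with $|u_k|\leq1$ and $|x_k(U)|\leq Q$ for all $k$. Then
\begin{gather}
\epsilon_4\leq\epsilon\leq36\,\delta\leq144\,\epsilon_4,\label{eq:four}\\
\epsilon_3\leq\epsilon^{\rm s}\leq400\,\tau\leq1600\,\epsilon_3.\label{eq:three}
\end{gather}
\end{theorem}

Thus a system that looks like an IREM in every three experiments is close to a scheduled IREM. The fourth experiment decides whether scheduling is needed. It cannot be omitted from \eqref{eq:main} or \eqref{eq:four}, because $F(U)=u_0\,x(U)$ has $\epsilon_3=0$ and $\delta>0$.

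The answer changes when the capacity is finite and discharging is excluded.

\begin{theorem}\label{thm:charge}
Let $1\leq Q\leq N$ and $K\geq4$ be integers. Let $\cS$ consist of the records of length at most $N$ with $0\leq u_k\leq1$ and $x(U)\leq Q$.
\begin{itemize}
\item There is an absolute constant $C_0$ such that every $F$ satisfies
\[
\epsilon\leq C_0\left(1+\log_K(N/Q)\right)\epsilon_K .
\]
\item The system $F(U)=-\frac1Q\sum_ku_k\ln u_k$, with $0\ln0=0$, has $\epsilon\geq\frac12\ln(N/Q)$ and $\epsilon_K\leq\frac12\ln K$.
\end{itemize}
\end{theorem}

The ratio $N/Q$ compares the horizon with the shortest time for a full charge, and does not depend on the sampling rate. The criterion therefore keeps a bounded factor on fast charging horizons, where $N$ is a fixed multiple of $Q$.

\section{Proofs of Theorems \ref{thm:linear}--\ref{thm:charge}}

The first lemma is a standard duality argument that eliminates $g$ and $\phi$.

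\begin{lemma}\label{lem:dual}
Let $0\leq C<\infty$. Then $\epsilon\leq C/2$ if and only if
\begin{equation}\label{eq:dual}
\Big|\sum_i\lambda_iD_i\Big|\leq C\sum_i\lambda_i
\end{equation}
for all finite families of exchanges and all $\lambda_i\geq0$ with $\sum_i\lambda_iV_i=0$. In that case some IREM has error at most $C/2$.
\end{lemma}

\begin{proof}
An IREM with error $\eta$ gives $|D_i-\ip{g}{V_i}|\leq2\eta$, which proves necessity.

Conversely, reversing an exchange negates $V$ and $D$. Every vector $Z$ in the span of the increments is therefore a nonnegative combination of increments. Put
\[
P(Z)=\inf\Big\{\sum_i\lambda_i(D_i+C):\sum_i\lambda_iV_i=Z,\ \lambda_i\geq0\Big\}.
\]
Joining any representation of $Z$ to a fixed representation of $-Z$ and using \eqref{eq:dual} shows that $P(Z)>-\infty$. Thus $P$ is finite and sublinear, and by the Hahn--Banach theorem it dominates a linear functional. Extend this functional to all records, where it has the form $\ip{g}{\cdot}$. Applying the domination to an exchange and its reverse gives $|D-\ip{g}{V}|\leq C$. Hence $F-\ip{g}{\cdot}$ varies by at most $C$ on each level set of $x$. Let $\phi$ be the midpoint of its infimum and supremum there.
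\end{proof}

In particular, $\epsilon(\cS)$ is the supremum of $\epsilon(\mathcal T)$ over finite subsets $\mathcal T$. It therefore suffices to bound the error on each finite horizon.

We will use the following construction twice. Suppose that $z_1+\cdots+z_n=0$ and that $c$ is interior to a box. For a large integer $\ell$, the points
\begin{equation}\label{eq:cycle}
c_i=c+(z_1+\cdots+z_i)/\ell,\qquad 0\leq i\leq n,
\end{equation}
lie in the box. Since $c_n=c_0$, the list $(c_1,\ldots,c_n)$ is a reordering of $(c_0,\ldots,c_{n-1})$. The two lists differ by $(z_1,\ldots,z_n)/\ell$.

The next lemma removes the real weights from \eqref{eq:dual}. It is the only place where continuity of $f$ is needed.

\begin{lemma}\label{lem:integer}
Assume that $\cS$ is convex and $f$ is linear, or that either setting of Theorem~\ref{thm:main} holds. If $|\sum_iD_i|\leq Cn$ for every $n$ and every balanced family of $n$ exchanges, then $\epsilon\leq C/2$.
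\end{lemma}

\begin{proof}
Fix exchanges and weights as in Lemma~\ref{lem:dual}. For $t>0$, write $t\lambda_i=n_i+\theta_i$ with $n_i=\lfloor t\lambda_i\rfloor$. Then
\[
\sum_in_iV_i+Z_t=0,\qquad Z_t=\sum_i\theta_iV_i .
\]
We claim that $Z_t$ is a sum of increments of exchanges whose number and lengths are bounded independently of $t$. Their effects are then bounded as well, so $|\sum_in_iD_i|\leq C\sum_in_i+O(1)$. Dividing by $t$ and letting $t\to\infty$ gives \eqref{eq:dual}.

In the convex case, the claim follows from the exchanges $(U_i,U_i+\theta_iV_i)$. In the reordering case, the entries of $Z_t$ sum to zero. By \eqref{eq:cycle}, $Z_t$ is then a sum of $\ell$ increments of reorderings. One $\ell$ works for all $t$, because $Z_t$ has bounded size and length.

For continuous $f$, put $\bar f(a)=(a,f(a))$. Choose a basis $\bar f(a_1),\ldots,\bar f(a_d)$ of the span $E$ of $\bar f(\cU)$. For $r\in\R^d$, define
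\[
\Gamma(r)=\sum_{j=1}^d\Big(\lfloor r_j\rfloor\bar f(a_j)+\bar f\big((r_j-\lfloor r_j\rfloor)a_j\big)\Big).
\]
This map is continuous because $\bar f(0)=0$. In the coordinates of the basis, $\Gamma(r)=r+b(r)$ with $b$ bounded. Brouwer's theorem, applied to $r\mapsto y-b(r)$, shows that every $y\in E$ equals $\Gamma(r)$ for some $r$ at bounded distance from $y$.

Let $\Sigma V$ denote the sum of the entries of $V$. Each $(\Sigma V_i,0)$ is a difference of two sums of values of $\bar f$. Hence $(\Sigma Z_t,0)$ lies in a bounded subset of $E$, and equals $\Gamma(r)$ for a bounded $r$. Put the inputs that occur positively in $\Gamma(r)$ into a record $W'$, and those that occur negatively into a record $W$, with their multiplicities. Then $(W,W')$ is an exchange of bounded length, and the entries of $Z_t-(W'-W)$ sum to zero. This remainder is handled by \eqref{eq:cycle} as before.
\end{proof}

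To make the increments of a balanced family cancel, we route them through a sparse graph. A \emph{flow} assigns numbers $w_{ij}=-w_{ji}$ to adjacent vertices $i\sim j$. It \emph{routes} a vector $z$ if $\sum_{j\sim i}w_{ij}=z_i$ for every $i$.

\begin{lemma}\label{lem:flow}
For every sufficiently large $n$, there is a $6$-regular graph on $n$ vertices such that every $z\in[-1,1]^n$ with zero sum is routed by
\begin{itemize}
\item a flow with $|w_{ij}|\leq1$, and
\item a flow with $|w_{ij}|\leq2$ such that, for all $T\geq0$,
\begin{equation}\label{eq:cost}
\sum_{\rm edges}|w_{ij}|\leq T\|z\|_1+26\,ne^{-T/13}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
We use the following theorem of Bollob\'as \cite{Bol}. Suppose that $r\geq3$, $0<\eta<1$, and $2^{4/r}<(1-\eta)^{1-\eta}(1+\eta)^{1+\eta}$. Then, with probability tending to one, a random $r$-regular graph on $n$ vertices has at least $(1-\eta)r|S|/2$ edges leaving every vertex set $S$ with $|S|\leq n/2$.

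For $r=6$ and $\eta=2/3$, the condition is $4<3125/729$. We may therefore assume that at least $\min(|S|,n-|S|)$ edges leave each $S$. This is at least $|\sum_{i\in S}z_i|$, so the max-flow min-cut theorem gives the first flow.

For the second, minimize $\sum|w_{ij}|$ among flows that route $z$ with $|w_{ij}|\leq2$. Linear programming duality gives potentials $\pi_i$ such that each $w_{ij}$ minimizes $|w|-w(\pi_i-\pi_j)$ on $[-2,2]$. Thus $w_{ij}>0$ only if $\pi_i-\pi_j\geq1$, and $w_{ij}=2$ if $\pi_i-\pi_j>1$. Shift $\pi$ to have median zero. Then
\begin{equation}\label{eq:pot}
\sum_{\rm edges}|w_{ij}|\leq\sum_iz_i\pi_i\leq T\|z\|_1+\sum_i(|\pi_i|-T)^+ .
\end{equation}

Let $S_t=\{i:\pi_i>t\}$. For $t\geq0$, at least $|S_t|$ edges leave $S_t$. Their outward flows are nonnegative and total at most $|S_t|$. Hence at least $|S_t|/2$ of them carry less than $2$, and these end in $S_{t-1}\setminus S_t$. Since the degree is six, $|S_{t-1}|\geq\frac{13}{12}|S_t|$. Iteration gives $|S_t|\leq ne^{-t/13}$, so
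\[
\sum_i(\pi_i-T)^+=\int_T^\infty|S_t|\,dt\leq13\,ne^{-T/13}.
\]
The same bound holds for $-\pi$, and \eqref{eq:pot} gives \eqref{eq:cost}.
\end{proof}

The next estimate involves only finitely many points, chosen before the function is known. This will be essential in the nonlinear case.

\begin{lemma}\label{lem:box}
Let $U_i,U_i'$, $1\leq i\leq n$, be points of a box $\cX$ with $\sum_i(U_i'-U_i)=0$. There is a finite set $\cA\subseteq\cX$ containing them such that every $H:\cA\to\R$ satisfying \eqref{eq:par} on $\cA$ obeys
\[
\Big|\sum_i\big(H(U_i')-H(U_i)\big)\Big|\leq11\,n\Delta .
\]
\end{lemma}

\begin{proof}
After dropping constant coordinates and rescaling, $\cX=[-1,1]^d$. By repeating the family, we may assume that $n$ is large. Put $z_i=(U_i'-U_i)/2$. Applying the first part of Lemma~\ref{lem:flow} in each coordinate gives $w_{ij}=-w_{ji}\in\cX$ with $\sum_{j\sim i}w_{ij}=z_i$.

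Fix $i$, and group its six vectors $w_{ij}$ into pairs with sums $t_1,t_2,t_3$. We claim that $t_l=a_l+b_l$ for some $a_l,b_l\in\cX$ with
\begin{equation}\label{eq:split}
a_1+a_2+a_3=z_i,\qquad b_1+b_2+b_3=0 .
\end{equation}
Work in one coordinate. We need numbers $b_l\in[-1+t_l^+,\,1-t_l^-]$ with zero sum. The intervals are nonempty since $|t_l|\leq2$, so it suffices to show that $\sum t_l^+\leq3$ and $\sum t_l^-\leq3$. If at most one $t_l$ is positive, then $\sum t_l^+\leq2$. Otherwise at most one is negative, and $\sum t_l^+=z_i+\sum t_l^-\leq3$. The other inequality is symmetric.

Let $\cA$ consist of $0$, all the points $U_i,U_i',z_i,w_{ij},a_l,b_l$ for all $i$, and their negatives. The odd function $h(z)=(H(z)-H(-z))/2$ also satisfies \eqref{eq:par}. Apply \eqref{eq:par} to the two decompositions of each $t_l$. Apply it twice more to \eqref{eq:split}, written as $a_1+a_2=z_i+(-a_3)$ and $b_1+b_2=0+(-b_3)$. This gives
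\[
\Big|h(z_i)-\sum_{j\sim i}h(w_{ij})\Big|\leq5\Delta .
\]
On summing over $i$ the edge terms cancel, so $|\sum_ih(z_i)|\leq5n\Delta$. Finally, $U_i'+(-z_i)=U_i+z_i$ gives $|H(U_i')-H(U_i)-2h(z_i)|\leq\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Regard the points of the box as records of length one, and take $f=0$. Lemma~\ref{lem:box} verifies the hypothesis of Lemma~\ref{lem:integer} with $C=11\Delta$.
\end{proof}

For the main theorem, we place every input segment that Lemma~\ref{lem:box} requires in a reservoir in the remote past. A recent segment can then be replaced by another through a swap with the reservoir. A swap preserves the equilibrium state for every $f$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume $\delta<\infty$. By \eqref{eq:easy} and Lemma~\ref{lem:integer}, it suffices to prove $|\sum_iD_i|\leq13n\delta$ for every balanced family $(U_i,U_i')$, $1\leq i\leq n$. We prove
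\begin{equation}\label{eq:goal}
\Big|\sum_iD_i\Big|\leq(13n+1)\delta .
\end{equation}
Applying \eqref{eq:goal} to many copies of the family removes the extra $\delta$.

Choose $N$ so that all the records have length at most $N$. They are then points of the box $\cX=\cU^N$, whose elements we call segments. Take $\cA$ from Lemma~\ref{lem:box}, and let $\cR$ be a list containing two copies of each element of $\cA$. Apply \eqref{eq:cycle} in $\cX$ to $V_1,\ldots,V_n$, obtaining $\ell$ and $c_0,\ldots,c_n$. Let $L=\max(2|\cA|,n\ell)$.

Write $(A,B_1,\ldots,B_L)$ for the record formed by concatenating segments, with $A$ most recent. Average over the permutations $\sigma$ of the remote segments:
\[
\bar F(A\mid B_1,\ldots,B_L)=\frac1{L!}\sum_\sigma F(A,B_{\sigma(1)},\ldots,B_{\sigma(L)}).
\]
Lists shorter than $L$ are padded with zero segments, so $\bar F(A\mid\emptyset)=F(A)$. The function $\bar F$ does not depend on the order of the remote segments. Its defect is at most $\delta$, because each permutation preserves both exchanges and equality of increments.

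\textbf{Step 1: Swaps with the reservoir.} For $A\in\cA$, define $H(A)=\bar F(A\mid\cR-A)$, where $\cR-A$ is the list with one copy of $A$ removed. Then
\begin{multline}\label{eq:swap}
H(B)-H(A)=\bar F(B\mid A,\cR-A-B)\\-\bar F(A\mid B,\cR-A-B).
\end{multline}
The right side is the effect of an exchange with increment $(B-A,A-B,0,\ldots,0)$. This increment depends only on $B-A$, so $H$ satisfies \eqref{eq:par} with $\Delta=\delta$. By Lemma~\ref{lem:box},
\begin{equation}\label{eq:s1}
\Big|\sum_i\big(H(U_i')-H(U_i)\big)\Big|\leq11n\delta .
\end{equation}

\textbf{Step 2: Recent and remote effects.} Let $\cR_i=\cR-U_i-U_i'$. By \eqref{eq:swap}, $H(U_i')-H(U_i)=D_i'-E_i$, where
\begin{align*}
D_i'&=\bar F(U_i'\mid U_i,\cR_i)-\bar F(U_i\mid U_i,\cR_i),\\
E_i&=\bar F(U_i\mid U_i',\cR_i)-\bar F(U_i\mid U_i,\cR_i).
\end{align*}
Both are effects of exchanges, because $x(U_i)=x(U_i')$. The first exchange has increment $(V_i,0,\ldots,0)$, so
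\begin{equation}\label{eq:s2}
|D_i'-D_i|\leq\delta .
\end{equation}

\textbf{Step 3: Cancellation of the remote effects.} Let $\cM$ list the segments $U_i+jV_i/\ell$ for $1\leq i\leq n$ and $1\leq j<\ell$. For $0\leq i\leq n$, put
\[
\cM_i=(U_1',\ldots,U_i',U_{i+1},\ldots,U_n,\cM)
\]
and $M_i=\bar F(0\mid\cM_i)$. Move the $i$th segment to the first remote position. This shows that $M_i-M_{i-1}$ is the effect of an exchange with increment $(0,V_i,0,\ldots,0)$, as is $E_i$. Hence $|E_i-(M_i-M_{i-1})|\leq\delta$.

Now index $n\ell$ remote positions by $(i,j)$, with $1\leq i\leq n$ and $1\leq j\leq\ell$. Arrange $\cM_0$ with $U_i+(j-1)V_i/\ell$ in position $(i,j)$, and arrange $\cM_n$ with $U_i+jV_i/\ell$ there. The resulting records form an exchange whose increment is $V_i/\ell$ in position $(i,j)$. The same increment results from replacing $c_{i-1}$ by $c_i$ in each position $(i,j)$. That second exchange only reorders remote segments, so its effect on $\bar F$ is zero. Thus $|M_n-M_0|\leq\delta$, and
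\begin{equation}\label{eq:s3}
\Big|\sum_iE_i\Big|\leq(n+1)\delta .
\end{equation}
Combining \eqref{eq:s1}, \eqref{eq:s2}, and \eqref{eq:s3} proves \eqref{eq:goal}.
\end{proof}

Reordering the past can violate a capacity limit. For Theorem~\ref{thm:battery} we instead use a leaky integrator to compare the input class with a box.

\begin{proof}[Proof of Theorem \ref{thm:battery}]
An IREM is affine on each level set of $x$, so $\tau\leq4\epsilon_3$. Three records that are not in one level set can be fitted exactly, so $\epsilon_3\leq\epsilon^{\rm s}$. In view of \eqref{eq:easy}, only the middle inequalities of \eqref{eq:four} and \eqref{eq:three} remain. The error $\epsilon^{\rm s}$ is the supremum of the errors $\epsilon$ of the level sets. By Lemma~\ref{lem:dual}, we may therefore work with records of length at most $N$, where $N\geq2Q$ is fixed.

These records form the unit ball of the norm
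\[
\|U\|_Q=\max_k\max\{|u_k|,\ |x_k(U)|/Q\}
\]
on $\R^N$. Define an invertible triangular map $R$ by
\[
(RU)_k=u_k+\frac{x_{k-1}}{2Q}=x_k-\Big(1-\frac1{2Q}\Big)x_{k-1}.
\]
The first expression gives $\|RU\|_\infty\leq\frac32\|U\|_Q$. Solving the second for $x_k$ gives $|x_k|\leq2Q\|RU\|_\infty$, and then the first gives $|u_k|\leq2\|RU\|_\infty$. Hence $\|U\|_Q\leq2\|RU\|_\infty$.

Call $Z\in\R^N$ neutral if $x(Z)=0$. Let $U^*$ maximize $x$ on the unit ball. Then $\Pi U=U-x(U)U^*/x(U^*)$ is a projection of norm at most $2$ onto the neutral vectors.

Suppose that $U^{\rm c}+Z\in\cS$ for all neutral $Z$ with $\|Z\|_Q\leq\beta$, and that $F$ satisfies \eqref{eq:par} on these records. Apply Theorem~\ref{thm:linear} to $w\mapsto F(U^{\rm c}+\Pi R^{-1}w)$ on the box $\|w\|_\infty\leq\beta/4$, and substitute $w=RZ$. We obtain an affine function $A$ such that
\begin{equation}\label{eq:core}
|(F-A)(U^{\rm c}+Z)|\leq\tfrac{11}2\Delta
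\end{equation}
for all neutral $Z$ with $\|Z\|_Q\leq\beta/6$.

\textbf{Unscheduled model.} Take $U^{\rm c}=0$, $\beta=1$, and $\Delta=\delta$, and let $\ip{g}{\cdot}$ be the linear part of $A$. The increment $V$ of an exchange is neutral, with $\|V\|_Q\leq2$. Divide the exchange into six equal steps. The effect of each is within $\delta$ of $F(V/12)-F(-V/12)$, which is within $11\delta$ of $\ip{g}{V}/6$ by \eqref{eq:core}. Thus $|D-\ip{g}{V}|\leq72\delta$, and $\epsilon\leq36\delta$.

\textbf{Scheduled model.} Fix a level $\xi\in[-Q,Q]$, and define $U^{\rm c}$ by
\[
x_k(U^{\rm c})=\operatorname{sgn}(\xi)\,(|\xi|-|k|/2)^+ .
\]
Its entries have magnitude at most $1/2$. A neutral $Z$ with $\|Z\|_Q\leq1/2$ satisfies $|x_k(Z)|\leq\min(|k|,Q)/2$, so $U^{\rm c}+Z\in\cS$. We may therefore take $\beta=1/2$. We may also take $\Delta=2\tau$, since the two pairs in \eqref{eq:par} have a common midpoint.

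Put $e(Z)=(F-A)(U^{\rm c}+Z)-(F-A)(U^{\rm c})$. For $U$ in the level set, let $Z=(U-U^{\rm c})/32$, so that $\|Z\|_Q\leq1/16$. By \eqref{eq:core} and the definition of $\tau$,
\[
|e(Z)-e(-Z)|\leq22\tau,\qquad|e(Z)+e(-Z)|\leq\tau .
\]
Hence $|e(Z)|\leq\frac{23}2\tau$. Along the segment from $U^{\rm c}$ to $U$ we have $|e(2Y)|\leq2|e(Y)|+\tau$. Five applications give $|e(32Z)|\leq(368+31)\tau\leq400\tau$. So $F$ is within $400\tau$ of an affine function on the level set.
\end{proof}

The last proof uses the second flow in Lemma~\ref{lem:flow}, which controls the total charge carried by the edges as well as the current.

\begin{proof}[Proof of Theorem \ref{thm:charge}]
Put $\Lambda=N/Q$.

\textbf{Lower bound.} Take a record with $Q$ ones and $N-Q$ zeros. Its $N$ cyclic shifts have $F=0$, while their mean has $F=\ln\Lambda$. All these records have charge $Q$, so any IREM is affine on them. Thus $\epsilon\geq\frac12\ln\Lambda$.

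Given at most $K$ records, let $\mu_j$ be the sum of their entries at time $-j$. Put $g_j=-Q^{-1}\ln\mu_j$, or $g_j=0$ if $\mu_j=0$. For each nonzero record among them, with charge $\xi\leq Q$, Jensen's inequality gives
\[
0\leq F(U)-\ip{g}{U}=\frac1Q\sum_ju_{-j}\ln\frac{\mu_j}{u_{-j}}\leq\frac{\xi}{Q}\ln\frac{KQ}{\xi}.
\]
The right side is at most $\ln K$, since $K>e$. The residual at the zero record is zero. The constant $\phi=\frac12\ln K$ therefore gives $\epsilon_K\leq\frac12\ln K$.

\textbf{Upper bound.} For $U\in\cS$, define
\[
H(U)=F\Big(\frac U2+\frac{Q-x(U)}{2N}\,\mathbf 1\Big),
\]
where $\mathbf 1\in\R^N$ is the vector of ones. The argument of $F$ is affine in $U$, lies in $\cS$, and has charge $Q/2$. Hence $H$ satisfies \eqref{eq:par} with $\Delta=\delta\leq4\epsilon_K$, and any $K$ values of $H$ are within $\epsilon_K$ of an affine function. Halving an exchange shows that
\[
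|D-2(H(U')-H(U))|\leq2\delta .
\]
By Lemma~\ref{lem:integer}, it suffices to bound
\[
J=\frac1n\sum_{i=1}^n\big(H(U_i')-H(U_i)\big)
\]
for balanced families.

First replace the family by the $n^{K-1}$ averages of its ordered $(K-1)$-tuples. The value of $H$ at an average of $K-1$ records is within $2\epsilon_K$ of the average of their values. So $J$ changes by at most $4\epsilon_K$. The new family is balanced, and the mean square of each coordinate of the increments is divided by $K-1$. Perform
\[
\left\lceil\frac{4\ln\Lambda}{\ln(K-1)}\right\rceil\leq1+6\log_K\Lambda
\]
such rounds. Each coordinate of the increments then has mean absolute value at most $\Lambda^{-2}$. It remains to prove $|J|=O(\delta)$ for a family with this property. We again call its size $n$, and make $n$ large by repetition.

Apply \eqref{eq:cost} in each coordinate with $T=13\ln\Lambda$. This gives vectors $w_{ij}=-w_{ji}$ with $\sum_{j\sim i}w_{ij}=V_i$, $\|w_{ij}\|_\infty\leq2$, and
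\[
\sum_{\rm edges}\|w_{ij}\|_1\leq Nn\Big(\frac{13\ln\Lambda}{\Lambda^2}+\frac{26}{\Lambda}\Big)\leq39\,nQ .
\]
For each vertex, set
\begin{align*}
b_i&=U_i+U_i'+\sum_{j\sim i}|w_{ij}|,\\
t_i&=14+\Big\lceil Q^{-1}\sum_{j\sim i}\|w_{ij}\|_1\Big\rceil .
\end{align*}
Then $\sum_it_i\leq93n$, $\|b_i\|_\infty\leq t_i$, and $\|b_i\|_1\leq t_iQ$. The box $\cX_i=\{U:0\leq U\leq b_i/t_i\}$ thus lies in $\cS$. By Theorem~\ref{thm:linear}, there is a vector $g^{(i)}$ with
\begin{equation}\label{eq:local}
|H(B)-H(A)-\ip{g^{(i)}}{B-A}|\leq11\delta
\end{equation}
for all $A,B\in\cX_i$.

Divide the segment from $U_i$ to $U_i'$ into $t_i$ equal steps, and compare each with the pair $U_i/t_i,\,U_i'/t_i\in\cX_i$. By \eqref{eq:par} and \eqref{eq:local},
\[
|H(U_i')-H(U_i)-\ip{g^{(i)}}{V_i}|\leq12\,t_i\delta .
\]
For an edge $i\sim j$, both points $w_{ij}^\pm/(t_i+t_j)$ belong to $\cX_i\cap\cX_j$. Using \eqref{eq:local} at each end gives
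\[
|\ip{g^{(i)}-g^{(j)}}{w_{ij}}|\leq22\,(t_i+t_j)\delta .
\]
Finally, $\sum_i\ip{g^{(i)}}{V_i}=\sum_{\rm edges}\ip{g^{(i)}-g^{(j)}}{w_{ij}}$. Since every vertex has degree six,
\[
n|J|\leq(12+6\cdot22)\,\delta\sum_it_i\leq144\cdot93\,n\delta .\qedhere
\]
\end{proof}

\section{Conclusion}

For box-constrained inputs of arbitrary length and continuous $f$, a system is close to an IREM exactly when an input change that preserves the equilibrium state has nearly the same effect in every context. Any failure of the structure is therefore visible in four experiments, up to an absolute factor. For a battery with symmetric current and capacity limits, the same is true, and three experiments play this role for the scheduled model. With charging only, a logarithmic loss is unavoidable. These results concern the existence of a good model or of a short refutation. Finding either one efficiently will require further assumptions on the system, and the best numerical constants remain open.

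\end{document}
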